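\documentclass{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\def\opt{\mathsf{OPT}}
\def\cA{\mathcal{A}}
\def\cX{\mathcal{X}}
\def\cP{\mathcal{P}}
\def\cG{\mathcal{G}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Reg{\mathrm{Regret}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}

\begin{document}
\title{Optimization with Nested Evolving Feasible Sets without Convexity:\\ The Optimal Movement Cost in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Convex Optimization with Nested Evolving Feasible Sets (CONES)}, an online algorithm must stay inside shrinking sets $S_1\supseteq S_2\supseteq\cdots$ while keeping both its static regret and its movement cost small. The known guarantees for CONES, and for its special case \emph{nested convex body chasing}, rest on convexity. We show that a randomized algorithm needs no convexity, and we determine the optimal movement cost in every compact metric space $(\cX,\rho)$. Let $\Gamma=\gamma_2(\cX,\sqrt\rho)$ be Talagrand's functional of the square root of the metric. For arbitrary closed nested sets and continuous non-negative losses whose static optimum is at most $L$, the minimax movement cost at regret $R$ over long horizons is $\Theta(\Gamma^2(1+L/R))$, with universal constants. This yields the optimal randomized competitive ratio for chasing arbitrary nested sets, which is $\Theta(d)$ in every $d$-dimensional normed space. For non-convex $G$-Lipschitz losses on a $d$-dimensional ball of diameter $D$, we show that for all $d$, $T$ and $R$ the minimax movement cost is
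$\Theta\big(D\min\{T,\ d+\sqrt{dT\log(1+dG^2D^2T/R^2)}\}\big)$.
\end{abstract}

\section{Introduction}
We study CONES with time-varying losses \cite{Vaze}, after deleting every convexity assumption from it. Let $(\cX,\rho)$ be a compact metric space of diameter $D>0$, let $x_0\in\cX$, and let $S_0=\cX$. In round $t$, an online algorithm $\cA$ is shown a continuous loss $f_t:\cX\to\mathbb R$ and a non-empty closed set $S_t\subseteq S_{t-1}$. It must then play a point $x_t\in S_t$. The algorithm may be randomized, and the input is fixed in advance (an oblivious adversary).

Write $F_t=\sum_{s\le t}f_s$. The static benchmark pays $C_\opt(T)=\min_{x\in S_T}F_T(x)$. On a given input, the {\bf regret} and the {\bf movement cost} of $\cA$ are
\[
\Reg_\cA(T)=\E\sum_{t=1}^T f_t(x_t)-C_\opt(T),
\qquad
M_\cA(T)=\E\sum_{t=1}^T\rho(x_{t-1},x_t).
\]
We ask how small $M_\cA(T)$ can be in the worst case when the regret must not exceed $R$. The case $f_t\equiv0$ is \emph{nested set chasing}. The answer is expressed through the following quantities.

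\begin{definition}[Chaining functionals \cite{Talagrand}]
A sequence of partitions $(\cP_n)_{n\ge0}$ of $\cX$ is \emph{admissible} if $\cP_0=\{\cX\}$, $\cP_{n+1}$ refines $\cP_n$, and $|\cP_n|\le2^{2^n}$. Let $\cP_n(x)$ be the cell containing $x$, and let $\Delta(\cdot)$ denote diameter under $\rho$. With infima over admissible sequences,
\[
\Gamma=\gamma_2(\cX,\sqrt\rho)=\inf\sup_{x}\sum_{n\ge0}2^{n/2}\sqrt{\Delta(\cP_n(x))},
\qquad
\gamma=\gamma_2(\cX,\rho)=\inf\sup_{x}\sum_{n\ge0}2^{n/2}\Delta(\cP_n(x)).
\]
\end{definition}
The definition gives $D\le\gamma\le\sqrt D\,\Gamma\le\Gamma^2$. For a ball in a $d$-dimensional normed space, $\Gamma^2\asymp dD$ and $\gamma\asymp\sqrt d\,D$ (Lemma \ref{lem:ball}). The letters $c,C$ and the symbols $\lesssim,\asymp,\Theta$ refer to universal constants, and $\log$ is the natural logarithm.

\subsection{Prior Work}
\begin{enumerate}[leftmargin=*]
\item {\bf CONES.} The problem was introduced for a fixed loss in \cite{CONES}. Sarkar and Chakrabartty \cite{SC} found the optimal $\sqrt{\log T}$ movement rate for a fixed strongly convex loss. They also obtained polynomial dependence on $d$, both there and in constrained online convex optimization. For time-varying losses, Vaze \cite{Vaze} proved that the projected proximal algorithm has regret $O(T^{1-\alpha})$ and movement $O(C_dT^{\alpha})$ in the convex case, and regret $O(1)$ and movement $O(C_d\log T)$ in the strongly convex case. Here $C_d$ is a length constant for self-contracted curves.

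\item {\bf Nested convex body chasing.} Convex body chasing goes back to \cite{FL}. Bansal et al.\ \cite{Bansal} showed that nested convex sets can be chased with a ratio depending only on $d$. Bubeck et al.\ \cite{BKLLS} obtained nearly optimal ratios, and Chen, Liang and Wang \cite{CLW} recently proved that the optimal ratio in $\ell_p^d$ is $\Theta(\max\{\sqrt d,d^{1-1/p}\})$. These algorithms use projections, centroids and Steiner-type averages, and so depend on convexity.

\item {\bf Metrical task systems and experts.} For arbitrary requests on $n$ points, the worst-case randomized ratio is $\Theta(\log^2n)$ \cite{BCLL,BCR}. Against a static benchmark, exponential weights gives movement $O(D(1+C_\opt/R)\log n)$ at regret $R$ \cite{BB}. These bounds diverge as a discretization of $\cX$ is refined. For nested sets in $\mathbb R^d$, discretizing gives only $O(dD\log T)$. Regret under a movement budget is understood for experts \cite{AT} and for convex losses on a fixed domain \cite{Wang}. Bandits with metric movement costs are governed, up to logarithms, by covering numbers \cite{KLM}.
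\end{enumerate}
We are not aware of an earlier horizon-independent bound for non-convex nested sets in $\mathbb R^d$, $d\geq 2$, or of a characterization of the spaces in which such a bound exists.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item When the $f_t$'s are {\bf non-negative} and $C_\opt\le L$, we show that the minimax movement cost at regret $R$ over long horizons is $\Theta(\Gamma^2(1+L/R))$ in {\bf every} compact metric space (Theorems \ref{thm:ub} and \ref{thm:lb}). In particular, nested sets can be chased with bounded movement if and only if $\Gamma<\infty$.

\item We determine, up to a universal constant, the randomized competitive ratio of nested set chasing in every metric space whose closed balls are compact (Theorem \ref{thm:ratio}). In any $d$-dimensional normed space it is $\Theta(d)$. By \cite{CLW}, convexity of the requests is therefore worth a factor $\Theta(\sqrt d)$ in $\ell_2^d$, and only a constant factor in $\ell_\infty^d$.

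\item When the $f_t$'s are {\bf Lipschitz}, we find the regret--movement tradeoff in every compact metric space with $\Gamma<\infty$, up to an additive logarithmic term (Theorems \ref{thm:ublip} and \ref{thm:lblip}). On a ball in any norm, the bounds match in all parameters (Theorem \ref{thm:ball}). For example, constant regret costs movement $\Theta(\sqrt{dT\log T})$ for large $T$, whereas the guarantee of \cite{Vaze} for convex inputs is linear in $T$ at constant regret.
\end{enumerate}
Our upper bounds control the regret at every time, while our lower bounds assume only a bound on the terminal regret.

\section{$f_t$'s are non-negative}
This section makes no Lipschitz or boundedness assumption on the losses.

\subsection{Upper Bound}\label{sec:alg}
Suppose $\Gamma<\infty$. Fix an admissible sequence such that, for all $x$,
\begin{equation}\label{eq:adm}
\sum_n2^{n/2}\sqrt{\Delta(\cP_n(x))}\le4\Gamma,
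\qquad
\sum_n2^{n/2}\Delta(\cP_n(x))\le4\gamma .
\end{equation}
To obtain one, take sequences that are within a factor $2$ of optimal for $\Gamma$ and for $\gamma$, and for $n\ge1$ let $\cP_n$ be the common refinement of their $(n-1)$-th partitions.

Fix a depth $N$, and view the cells of $\cP_0,\dots,\cP_N$ as the nodes of a tree with root $\cX$. A node is a leaf if it has depth $N$ or diameter $0$. By \eqref{eq:adm}, leaves have diameter at most $\varepsilon_N=16\Gamma^22^{-N}$. Given a parameter $\beta>0$, an internal node $A$ at depth $n$ receives the temperature
\begin{equation}\label{eq:temp}
w(A)=\frac{\beta}{16}\,2^{-n/2}\left(\frac{\sqrt{\Delta(A)}}{\Gamma}+\frac{\Delta(A)}{\gamma}\right).
\end{equation}
For a non-empty closed set $S$ and a continuous function $F$, define
\[
\Phi(A)=\min_{x\in S\cap\overline A}F(x)\quad\text{at a leaf},
\qquad
\Phi(A)=-w(A)\log\Big(\frac1{k(A)}\sum_{B}e^{-\Phi(B)/w(A)}\Big)\quad\text{otherwise}.
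\]
The sum is over the $k(A)$ children $B$ of $A$, and $\min\emptyset=+\infty$. Let $\Phi_\beta(S,F)$ be the value at the root. Now descend from the root, passing from $A$ to its child $B$ with probability
\[
q_A(B)=\frac1{k(A)}\,e^{(\Phi(A)-\Phi(B))/w(A)}.
\]
At the leaf $A$ that is reached, output a fixed minimizer $z(A)$ of $F$ over $S\cap\overline A$. Let $\mu_\beta(S,F)$ be the law of the output. It is supported on $S$.

Algorithm \textsc{Chain} keeps $x_t$ distributed as $\mu_t=\mu_R(S_t,F_t)$. It draws $x_t$ given $x_{t-1}$ from an optimal coupling of $\mu_{t-1}$ and $\mu_t$. Hence its expected movement in round $t\ge2$ is the transport distance $W(\mu_{t-1},\mu_t)$, the least expected distance under a coupling. A finite depth adds $O(T\varepsilon_N)$ to our movement bounds. The theorems refer to the limit $N\to\infty$ constructed in Section \ref{sec:pfub}, which does not need to know $T$.

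\begin{theorem}\label{thm:ub}
Let $\Gamma<\infty$ and $R>0$. For all nested closed sets, all non-negative losses and all $T$, \textsc{Chain} satisfies
\[
\Reg_\cA(T)\le R,
\qquad
\boxed{M_\cA(T)\le65\,\Gamma^2\left(1+\frac{C_\opt(T)}{R}\right).}
\]
\end{theorem}

The proof treats losses and deleted points alike, since both raise the root value. A unit increase of that value pays for a unit of loss, and causes movement at most $\max\sum\Delta(A)/w(A)$, the maximum being over root-to-leaf paths. The root value exceeds $C_\opt$ by at most $\max\sum w(A)\log k(A)$. Balancing these two sums node by node gives $\sum\sqrt{\Delta(A)\log k(A)}$, which explains the square root of the metric.

Running an experts algorithm at each node of a hierarchy is a familiar device for task systems \cite{FM,CL} and for regret bounds by chaining \cite{CGGG}. What is added here is the tuning \eqref{eq:temp} and a movement analysis that is independent of the depth.

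\begin{remark}
Randomization cannot be avoided. Let $S_1$ be a square grid of $T$ points in $[0,1]^2$. Against a deterministic algorithm, or as an adaptive adversary, one can delete the occupied point in every round and force movement $\Omega(\sqrt T)$.
\end{remark}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lb}
Let $\Gamma<\infty$, $L\ge0$ and $R>0$. The following hold for all sufficiently large $T$, even if $\cA$ knows $T$, $L$ and $R$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every $\cA$ has $M_\cA(T)\ge c\,\Gamma^2$ on some input with $f_t\equiv0$.
\item If $\Reg_\cA(T)\le R$ on all inputs with non-negative losses and $C_\opt(T)\le L$, then on one such input
\[
\boxed{M_\cA(T)\ge c\,\Gamma^2\left(1+\frac LR\right).}
\]
\end{enumerate}
If $\Gamma=\infty$, the same statements hold with any finite number in place of $\Gamma$.
\end{theorem}

The adversary passes a budget of loss down a tree inside $\cX$ by fair coin tosses. It does so in pieces small enough that moving never benefits the algorithm. Along the luckiest branch, the \emph{square root} of the budget falls at each node by one term of the sum defining $\Gamma$. The idea of gaining a standard deviation per scale by randomly interleaving sub-instances comes from Bubeck, Coester and Rabani \cite{BCR}, who use it in a specially built space. Here it must work in a given space, and without losing a constant factor per scale.

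\medskip
{\it Discussion:} Theorems \ref{thm:ub} and \ref{thm:lb} match for every $\cX$, $L$ and $R$. They show that the costs of different scales combine through their square roots. For example, let $\cX$ be the leaves of a tree with $J$ levels, in which a node at level $j$ has $2^{16^j}$ children at mutual distance $16^{-j}$. Each level alone forces movement $\Theta(1)$, but together they force $\Theta(J^2)$.

In Euclidean space the answer has a probabilistic form. Let $(B_x)$ be L\'evy's Brownian motion, the centered Gaussian field with $\E(B_x-B_y)^2=\|x-y\|_2$. By the majorizing measure theorem \cite{Talagrand}, $\Gamma\asymp\E\sup_{x\in\cX}B_x$. So the minimax cost of chasing nested subsets of $\cX$ is
\[
\Theta\Big(\big(\E\sup_{x\in\cX}B_x\big)^2\Big).
\]
This parallels the formula of Ding, Lee and Peres \cite{DLP} for cover times.

\subsection{Competitive Ratio of Nested Set Chasing}
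In this subsection $f_t\equiv0$, and $\cX$ may be unbounded. The least offline movement is $\rho(x_0,S_T)$. An algorithm is \emph{$\kappa$-competitive} if $M_\cA(T)\le\kappa\,\rho(x_0,S_T)$ for all $T$ and all nested non-empty closed sets.

\begin{theorem}\label{thm:ratio}
Let $\cX$ have at least two points, and let the closed balls $B(x_0,r)$ be compact. The optimal randomized competitive ratio is, up to universal constants,
\[
\boxed{\sup_{r>0}\ \frac{\gamma_2\big(B(x_0,r),\sqrt\rho\big)^2}{r}.}
\]
In every $d$-dimensional normed space it is $\Theta(d)$.
\end{theorem}

\section{$f_t$'s are Lipschitz}
We now assume, as \cite{Vaze} does, that the losses are $G$-Lipschitz. They may have any sign, and neither they nor the sets need be convex. Let $\Gamma<\infty$, and put
\[
\theta=\frac{G\gamma\sqrt T}{R}.
\]

\subsection{Upper Bound}
In each round the root value rises by at least the expected loss. Algorithm \textsc{AdaChain} saves the surplus and spends it on a higher temperature. Starting from $E_0=0$, in round $t$ it lets $\beta_t$ be the largest of $R,2R,4R,\dots$ that is at most $R+E_{t-1}/2$, and sets
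\[
\mu_t=\mu_{\beta_t}(S_t,F_t),\qquad
e_t=\Phi_{\beta_t}(S_t,F_t)-\Phi_{\beta_t}(S_{t-1},F_{t-1})-\int f_t\,d\mu_t,\qquad
E_t=E_{t-1}+e_t.
\]
Consecutive laws are coupled as before. The rule uses neither $G$ nor $T$. Trading saved regret for laziness is the idea of \textsc{Frugal} \cite{CONES}, and tuning a temperature by an accumulated gap resembles AdaHedge \cite{AdaHedge}.

\begin{theorem}\label{thm:ublip}
For all nested closed sets, all $G$-Lipschitz losses and all $T$, \textsc{AdaChain} has $\Reg_\cA(T)\le R$ and
\[
\boxed{M_\cA(T)\le C\gamma\sqrt{T\log(1+\theta^2)}+C\,\Gamma^2\log\Big(2+\frac{GDT}R\Big).}
\]
\end{theorem}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lblip}
Fix $T\ge1$ and $R>0$. If $\Reg_\cA(T)\le R$ on all inputs with $G$-Lipschitz losses, then on one such input
\[
\boxed{M_\cA(T)\ge c\,\gamma\sqrt{T\log(1+\theta^2)}-C\,\Gamma^2\log(2+\theta).}
\]
\end{theorem}

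\subsection{Normed Spaces}
On a ball, the additive gap between these two bounds disappears. Let $M^\star(T,R)$ be the infimum of the worst-case movement cost over all algorithms whose regret at time $T$ is at most $R$ on every $G$-Lipschitz input.

\begin{theorem}\label{thm:ball}
Let $\cX$ be a closed ball of diameter $D$ in any $d$-dimensional normed space. For all $d,T\ge1$ and $G,R>0$,
\[
\boxed{M^\star(T,R)\asymp D\min\left\{T,\ d+\sqrt{dT\log\Big(1+\frac{dG^2D^2T}{R^2}\Big)}\right\}.}
\]
The upper bound holds for every compact subset of diameter at most $D$.
\end{theorem}

{\it Discussion:} Fix $d$, $G$ and $D$, and let $R=T^{1-\alpha}$. The optimal movement cost grows as $T^\alpha$ for $0\le\alpha\le1/2$, and as $\sqrt{T\log T}$ for $1/2<\alpha\le1$. Thus the rate $T^\alpha$ of \cite{Vaze} survives the removal of convexity, and for $\alpha>1/2$ it can be improved by a polynomial factor.

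\begin{remark}
If the sets and losses are convex, one may play the mean of $\mu_t$. It is feasible, and by Jensen's inequality it has no more loss or movement than the randomized algorithm. So for convex inputs our upper bounds hold deterministically, in any norm. We do not claim that the dependence on $d$ is optimal in that special case.
\end{remark}

\section{Conclusion}
For randomized algorithms, bounded movement under nested constraints does not depend on convexity. It is possible exactly when $\gamma_2(\cX,\sqrt\rho)$ is finite, and the square of this functional also fixes the exchange rate between regret and movement. Two questions remain. Our algorithms minimize non-convex functions over exponentially many cells, and we do not know which structured families admit efficient versions. For Lipschitz losses in general metric spaces, the exact form of the additive term in Theorem \ref{thm:ublip} is open.

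\begin{thebibliography}{99}
\bibitem{AT} J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018.
\bibitem{Bansal} N. Bansal, M. B\"ohm, M. Eli\'a\v s, G. Koumoutsos and S. W. Umboh. Nested convex bodies are chaseable. SODA, 2018.
\bibitem{BB} A. Blum and C. Burch. On-line learning and the metrical task system problem. \emph{Machine Learning} 39, 2000.
\bibitem{BDOS} S. Borst, D. Dadush, N. Olver and M. Sinha. Majorizing measures for the optimizer. ITCS, 2021. arXiv:2012.13306.
\bibitem{BCR} S. Bubeck, C. Coester and Y. Rabani. The randomized $k$-server conjecture is false! STOC, 2023.
\bibitem{BCLL} S. Bubeck, M. B. Cohen, J. R. Lee and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. SODA, 2019.
\bibitem{BKLLS} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
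\bibitem{CGGG} N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
\bibitem{CLW} Z. Chen, Y. Liang and X. Wang. Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.
\bibitem{CL} C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. COLT, 2019.
\bibitem{AdaHedge} S. de Rooij, T. van Erven, P. Gr\"unwald and W. Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR} 15, 2014.
\bibitem{DLP} J. Ding, J. R. Lee and Y. Peres. Cover times, blanket times, and majorizing measures. \emph{Annals of Mathematics} 175, 2012.
\bibitem{FM} A. Fiat and M. Mendel. Better algorithms for unfair metrical task systems and applications. \emph{SIAM J. Comput.} 32, 2003.
\bibitem{FL} J. Friedman and N. Linial. On convex body chasing. \emph{Discrete Comput. Geom.} 9, 1993.
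\bibitem{KLM} T. Koren, R. Livni and Y. Mansour. Multi-armed bandits with metric movement costs. NeurIPS, 2017.
\bibitem{CONES} K. Krishna et al. Convex optimization with nested evolving feasible sets. arXiv preprint, 2026.
\bibitem{SC} D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.
\bibitem{Talagrand} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}, second edition. Springer, 2021.
\bibitem{Vaze} R. Vaze. Convex optimization with nested evolving feasible sets (CONES) under time-varying loss functions. arXiv preprint, September 2026.
\bibitem{Wang} G. Wang, Y. Wan, T. Yang and L. Zhang. Online convex optimization with continuous switching constraint. NeurIPS, 2021.
\end{thebibliography}

\section{Proof of Theorem \ref{thm:ub}}\label{sec:pfub}
A node at depth $n$ has $\log k(A)\le2^{n+1}$. So \eqref{eq:adm} and \eqref{eq:temp} give, summing over the internal nodes of any root-to-leaf path,
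\begin{equation}\label{eq:paths}
\sum w(A)\log k(A)\le\beta,\qquad
\sum\frac{\Delta(A)}{w(A)}\le\frac{64\Gamma^2}\beta,\qquad
\sum\frac{\Delta(A)^2}{w(A)}\le\frac{64\gamma^2}\beta .
\end{equation}
We have $\Phi(A)\le\Phi(B)+w(A)\log k(A)$ for every child $B$. Following the cells of a minimizer of $F$ over $S$ gives the first of the two facts
\begin{equation}\label{eq:root}
\Phi_\beta(S,F)\le\min_SF+\beta,\qquad\Phi_\beta(\cX,0)=0,
\end{equation}
and the second is immediate. The next lemma is the basis of both upper bounds. It is proved at the end of this section.

\begin{lemma}\label{lem:step}
Let $S'\subseteq S$ be non-empty closed sets, and let $F,f$ be continuous. Put $\mu=\mu_\beta(S,F)$, $\mu'=\mu_\beta(S',F+f)$, and
\[
\delta=\Phi_\beta(S',F+f)-\Phi_\beta(S,F),\qquad e=\delta-\int f\,d\mu'.
\]
Then $e\ge0$, and $W(\mu,\mu')-\varepsilon_N$ is at most
\begin{enumerate}[label=(\alph*),nosep]
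\item $64\Gamma^2\delta/\beta$, if $f\ge0$;
\item $64\gamma^2G/\beta$, if $S'=S$ and $f$ is $G$-Lipschitz;
\item $\gamma\sqrt{32e/\beta}$, in all cases.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
Let $\Phi_t=\Phi_R(S_t,F_t)$. Lemma \ref{lem:step} gives $0\le\int f_t\,d\mu_t\le\Phi_t-\Phi_{t-1}$. Summing and using \eqref{eq:root},
\[
\sum_{t\le T}\int f_t\,d\mu_t\le\Phi_T\le C_\opt(T)+R.
\]
The first move costs at most $D\le\Gamma^2$. By Lemma \ref{lem:step}(a), the other moves cost
\[
\sum_{t=2}^TW(\mu_{t-1},\mu_t)\le T\varepsilon_N+\frac{64\Gamma^2}R\big(C_\opt(T)+R\big).
\]

It remains to let $N\to\infty$. Write $\mu_t^N$ for the law at depth $N$, and fix a non-principal ultrafilter on $\mathbb N$. The probability measures on $\cX$ form a weakly compact set, so $\mu_t^N$ has a limit $\mu_t$ along the ultrafilter. This limit depends only on the first $t$ rounds, and it is supported on the closed set $S_t$. Both $W$ and integrals of continuous functions are weakly continuous. Hence the bounds above hold for $(\mu_t)$, for every $T$, with $\varepsilon_N$ replaced by $0$.
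\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Primes refer to the pair $(S',F+f)$. Call a node \emph{live} if $\Phi'(A)<\infty$. For a live node, $\delta(A)=\Phi'(A)-\Phi(A)$ is finite. Let $p'(A)$ be the probability that the primed descent visits $A$. That descent visits only live nodes, and all sums below are restricted to them.

At a live leaf, $\Phi(A)\le F(z'(A))$, so $\delta(A)\ge f(z'(A))$. For a live child $B$ of $A$,
\begin{equation}\label{eq:ratio}
q_A(B)=q'_A(B)\exp\Big(\frac{\delta(B)-\delta(A)}{w(A)}\Big).
\end{equation}
Let $\KL_A$ be the relative entropy of $q'_A$ with respect to $q_A$. Then \eqref{eq:ratio} gives
\begin{equation}\label{eq:kl}
0\le w(A)\KL_A=\delta(A)-\sum_Bq'_A(B)\delta(B).
\end{equation}
Multiply by $p'(A)$ and sum over internal nodes. The right side telescopes, so
\begin{equation}\label{eq:credit}
0\le\sum_{A\text{ internal}}p'(A)w(A)\KL_A=\delta-\sum_{A\text{ leaf}}p'(A)\delta(A)\le e.
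\end{equation}

Now run the two descents together, using a maximal coupling of $q_A$ and $q'_A$ for as long as they agree. Let $\TV_A$ be the total variation distance between $q_A$ and $q'_A$. The descents separate at $A$ with probability at most $p'(A)\TV_A$, and then both outputs lie in $\overline A$. If they never separate, the outputs are within $\varepsilon_N$. Therefore
\begin{equation}\label{eq:couple}
W(\mu,\mu')-\varepsilon_N\le\sum_{A\text{ internal}}p'(A)\Delta(A)\TV_A .
\end{equation}

(a) If $f\ge0$, then $\delta(B)\ge0$ at all live nodes, because $\Phi(A)$ is monotone in the values of the children. By \eqref{eq:ratio}, $q_A\ge\exp(-\delta(A)/w(A))\,q'_A$, so $\TV_A\le\delta(A)/w(A)$. Define $U=\sigma=0$ at leaves, and at internal nodes
\[
U(A)=\frac{\Delta(A)}{w(A)}\delta(A)+\sum_Bq'_A(B)U(B),\qquad
\sigma(A)=\frac{\Delta(A)}{w(A)}+\max_B\sigma(B).
\]
By \eqref{eq:kl}, $\sum_Bq'_A(B)\delta(B)\le\delta(A)$. Induction from the leaves then gives $U(A)\le\sigma(A)\delta(A)$. The right side of \eqref{eq:couple} is at most $U(\cX)$, and $\sigma(\cX)\le64\Gamma^2/\beta$ by \eqref{eq:paths}.

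(b) The value $\Phi(A)$ depends only on $F$ restricted to $\overline A$, is monotone in $F$, and commutes with adding a constant. So when $S'=S$, both $\delta(A)$ and each $\delta(B)$ lie in $[\min_{\overline A}f,\max_{\overline A}f]$. This interval has length at most $G\Delta(A)$. By \eqref{eq:ratio}, $\TV_A\le G\Delta(A)/w(A)$. The claim follows from \eqref{eq:couple} and the last bound in \eqref{eq:paths}.

(c) By Pinsker's inequality and Cauchy--Schwarz, the right side of \eqref{eq:couple} is at most
\[
\Big(\sum_Ap'(A)\frac{\Delta(A)^2}{w(A)}\Big)^{1/2}\Big(\frac12\sum_Ap'(A)w(A)\KL_A\Big)^{1/2}.
\]
Now apply \eqref{eq:paths} and \eqref{eq:credit}.
\end{proof}

\section{Proof of Theorem \ref{thm:lb}}
A \emph{separated tree} in a metric space is a finite rooted tree whose leaves are points of the space, with the following properties. Each internal node $v$ has $m_v\ge2$ children and a scale $r_v\in\{4^i:i\in\mathbb Z\}$. Scales strictly decrease along every path from the root. Leaves below different children of $v$ are at distance at least $r_v$. The \emph{size} of the tree is
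\[
\min_{y\text{ leaf}}\ \sum_{v\text{ above }y}r_v\sqrt{\log m_v}.
\]
We use the following known dual description of $\gamma_2$.

\begin{lemma}[Talagrand {\cite[Section 3.1]{Talagrand}}; see also \cite{BDOS}]\label{lem:tree}
The $\gamma_2$ functional of a metric space is at most a universal constant times the supremum of the sizes of its separated trees.
\end{lemma}

Whenever $m_v$ is odd, we delete one child together with its subtree. This reduces the size by a factor of at most $\sqrt2$. So we assume that all $m_v$ are even, and we group the children of each node into fixed pairs. We also need an estimate for random walks, which is proved at the end of the section.

\begin{lemma}\label{lem:walk}
Let $n\ge1$, and let $m\ge2$ be even. Let $Z$ be the largest absolute value among $m/2$ independent sums of $n$ fair signs. There are universal constants $c_0,c_1\in(0,1]$ such that
\[
\text{(i)}\ \ \E Z\ge c_0\min\{n,\sqrt{n\log m}\},
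\qquad
\text{(ii)}\ \ \E\sqrt{n-Z}+c_1\sqrt{\log m}\ \Prob(Z<n)\le\sqrt n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Apply Lemma \ref{lem:tree} to the metric $\sqrt\rho$. Let $o$ be the root, let $Y$ be the set of leaves, and put $b_v=r_v^2/4$. Leaves with lowest common ancestor $v$ are at $\rho$-distance at least $4b_v$. For an internal child $u$ of $v$, the ratio $b_v/b_u$ is one of $16,16^2,\dots$. Moreover,
\[
g:=\min_{y\in Y}\sum_{v\text{ above }y}\sqrt{b_v\log m_v}\ \gtrsim\ \Gamma .
\]
If $\Gamma=\infty$, then $g$ can be made arbitrarily large. So it suffices to prove both claims with $g$ in place of $\Gamma$.

\medskip\noindent{\bf Step 1: the random input.}
Define a recursive procedure $\textsc{Run}(v,s)$, where $s$ is the \emph{budget} of the call.
\begin{itemize}[nosep]
\item If $v$ is a leaf, emit one round whose loss $\ell_t$ equals $s$ at $v$ and $0$ on the rest of $Y$.
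\item Otherwise, repeat the following $s/b_v$ times. Go through the pairs of children of $v$ in a fixed order. For each pair, toss a fair coin to select a member $u$, and execute $\textsc{Run}(u,2b_v)$.
\end{itemize}
Let $\tau$ be a positive multiple of $b_o$. Round $1$ has $\ell_1=0$, and the next rounds are those emitted by $\textsc{Run}(o,\tau)$. All repetition counts are integers, and the number of rounds has a deterministic bound. For any $T$ above this bound, pad the sequence with zero losses. By induction, a call with budget $s$ gives expected total loss $s$ to every leaf below its node.

\medskip\noindent{\bf Step 2: moving does not help.}
Let $\cG_t$ be generated by the random seed of the algorithm and the coins tossed before round $t$ is emitted. Thus $\ell_t$ is $\cG_t$-measurable, and $\cG_1$ involves no coins. Put
\[
H_t(y)=\E\Big[\sum_{s\ge t}\ell_s(y)\,\Big|\,\cG_t\Big].
\]
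We claim that, for all $y,y'\in Y$,
\begin{equation}\label{eq:H}
|H_t(y)-H_t(y')|\le\rho(y,y'),\qquad0\le H_t(y)\le4\tau .
\end{equation}
This is clear in round $1$, where $H_1\equiv\tau$, and in padding rounds, where $H_t\equiv0$.

In any other round, the calls in progress are at the nodes $o=v_0,v_1,\dots,v_k$ of a root-to-leaf path. Their budgets are $s_0=\tau$ and $s_i=2b_{v_{i-1}}$. Write $H_t=\sum_{i=0}^kh_i$. Here $h_k=\ell_t$, and for $i<k$, $h_i(y)$ is the expected loss to $y$ from the sub-calls that call $i$ has not yet started. If $y$ is not below $v_i$, then $h_i(y)=0$. Otherwise, $h_i(y)$ is $b_{v_i}$ times the number of tosses that call $i$ has left for the pair containing the child above $y$. These numbers are at most $s_i/b_{v_i}$, and they differ by at most one between pairs. In particular $0\le h_i\le s_i$, so $H_t\le\tau+\frac{32}{15}b_o\le4\tau$.

Let $v$ be the lowest common ancestor of $y\ne y'$. If $v$ is not on the path, then $h_i(y)=h_i(y')$ for all $i$. If $v=v_j$, the two values agree for $i<j$, differ by at most $b_v$ for $i=j$, and differ by at most $s_i$ for $i>j$. The total difference is at most $b_v+\frac{32}{15}b_v<4b_v\le\rho(y,y')$. This proves \eqref{eq:H}.

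Now let $(x_t)$ be any $Y$-valued process adapted to $(\cG_t)$. By \eqref{eq:H},
\[
H_t(x_t)=\ell_t(x_t)+\E[H_{t+1}(x_t)\mid\cG_t]
\le\ell_t(x_t)+\E[\rho(x_t,x_{t+1})+H_{t+1}(x_{t+1})\mid\cG_t].
\]
Take expectations and sum over $t<T$. Since $H_1\equiv\tau$ and $H_T=\ell_T$,
\begin{equation}\label{eq:nogain}
\E\sum_{t=1}^T\ell_t(x_t)+\E\sum_{t=2}^T\rho(x_{t-1},x_t)\ge\tau .
\end{equation}

\medskip\noindent{\bf Step 3: some leaf is lucky.}
Let $\Lambda(v)$ be the total budget of all calls at $v$. For a leaf, this is its total loss. We may generate the input by giving each pair its own infinite sequence of independent coins. Then $\Lambda(v)$ depends only on the coins used at strict ancestors of $v$.

Descend from $o$, always passing to a child with the least $\Lambda$ and breaking ties by a fixed rule. Suppose the descent is at $v$, with $\Lambda(v)=nb_v$, and condition on the coins at all smaller depths. Each pair at $v$ then uses $n$ fresh coins. The least selected child $u$ is selected $(n-Z)/2$ times, with $Z$ as in Lemma \ref{lem:walk} for $m=m_v$. So $\Lambda(u)=b_v(n-Z)\le\Lambda(v)$, and Lemma \ref{lem:walk}(ii) gives, conditionally,
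\[
\E\Big[\sqrt{\Lambda(u)}+c_1\sqrt{b_v\log m_v}\ \mathbf 1\{\Lambda(u)>0\}\Big]\le\sqrt{\Lambda(v)}.
\]
This also holds when $n=0$. Let $\Lambda^*$ be the value at the final leaf. If $\Lambda^*>0$, all the indicators along the descent equal $1$. Summing along the descent, we get
\begin{equation}\label{eq:lucky}
\Lambda^*\le\tau\ \text{ always},\qquad
\E\sqrt{\Lambda^*}+c_1g\,\Prob(\Lambda^*>0)\le\sqrt\tau .
\end{equation}

\medskip\noindent{\bf Step 4: proof of (a).}
Put $\tau_1=(c_1g/8)^2$. If $\tau_1<b_o$, request a single point at distance at least $D/2\ge2b_o>\tau_1$ from $x_0$, and we are done. Otherwise choose a multiple $\tau$ of $b_o$ in $[\tau_1/2,\tau_1]$. By \eqref{eq:lucky}, $\Prob(\Lambda^*>0)\le1/8$.

Give $\cA$ zero losses and the sets
\[
S_t=\{y\in Y:\ell_1(y)=\dots=\ell_t(y)=0\}.
\]
Let $\zeta\ge2$ be the first round in which this set would be empty, if there is one, and repeat $S_{\zeta-1}$ from then on. Apply \eqref{eq:nogain} to the process that follows $\cA$ before round $\zeta$ and stays at $x_{\zeta-1}$ afterwards. This process moves no more than $\cA$ does, and it has no $\ell$-loss before round $\zeta$. Its expected $\ell$-loss is therefore
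\[
\E\big[\mathbf 1\{\zeta\le T\}H_\zeta(x_{\zeta-1})\big]\le4\tau\,\Prob(\Lambda^*>0)\le\tau/2 .
\]
So the movement cost of $\cA$, averaged over the input, is at least $\tau/2\gtrsim g^2$. Some fixed input is at least as costly.

\medskip\noindent{\bf Step 5: proof of (b).}
Let $K=L/R$. If $K<8/c_1$, the claim follows from (a). Otherwise put $\tau_2=(c_1gK/4)^2$. Since $g^2\ge b_o\log2$, we have $\tau_2\ge b_o$. Choose a multiple $\tau$ of $b_o$ in $[\tau_2/2,\tau_2]$.

Use $S_t=Y$ and $f_t=(L/\tau)\ell_t$, extended to a non-negative continuous function on $\cX$. Every such input has $C_\opt(T)\le(L/\tau)\Lambda^*\le L$. Let $\overline M$ be the movement cost of $\cA$ averaged over the input. The regret guarantee and \eqref{eq:nogain} give
\begin{equation}\label{eq:trade}
R\ge\frac L\tau\big(\tau-\overline M-\E\Lambda^*\big),
\qquad\text{that is,}\qquad
\overline M\ge\tau-\E\Lambda^*-\frac\tau K .
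\end{equation}
If $\Prob(\Lambda^*>0)\le1/2$, then $\E\Lambda^*\le\tau/2$. Otherwise \eqref{eq:lucky} gives $\E\Lambda^*\le\sqrt\tau\,\E\sqrt{\Lambda^*}\le\tau-c_1g\sqrt\tau/2$. Since $K\ge4$ and $\sqrt\tau\le c_1gK/4$, in both cases $\tau-\E\Lambda^*\ge2\tau/K$. By \eqref{eq:trade},
\[
\overline M\ge\frac\tau K\ge\frac{c_1^2g^2K}{32}\gtrsim g^2(1+K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
(i) Let $k=m/2$, $r=\min\{n,1+\lfloor\log_{16}k\rfloor\}$ and $s=\lfloor n/r\rfloor\ge n/(2r)$. Split $n$ signs into $r$ groups of size $s$ and a remainder. A group sum has second moment $s$ and fourth moment at most $3s^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt s/2$ with probability at least $3/32>1/16$. The remainder is non-negative with probability at least $1/2$.

By symmetry, each of the $k$ sums therefore has absolute value at least $r\sqrt s/2\ge\sqrt{rn/8}$ with probability at least $16^{-r}\ge1/(16k)$. Hence $\E Z\ge(1-e^{-1/16})\sqrt{rn/8}$. Finally, $r\gtrsim\min\{n,\log m\}$.

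(ii) Take $c_1=c_0/4$. Since $\sqrt n-\sqrt{n-Z}\ge Z/(2\sqrt n)$, it is enough to show that
\[
\frac{\E Z}{2\sqrt n}\ge c_1\sqrt{\log m}\ \Prob(Z<n).
\]
If $\log m\le4n$, the left side is at least $c_1\sqrt{\log m}$ by (i). If $\log m>4n$, the left side is at least $c_0/2$, while
\[
\Prob(Z<n)=(1-2^{1-n})^{m/2}\le e^{-m2^{-n}}\le e^{-\sqrt m}\le\frac1{\sqrt{\log m}}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:ratio}}
We first record two standard estimates.

\begin{lemma}\label{lem:ball}
(i) If $\cX$ contains $m\ge2$ points at pairwise distance at least $a$, then $a\log m\le2\Gamma^2$ and $a^2\log m\le2\gamma^2$.

(ii) If $\cX$ lies in a $d$-dimensional normed space, then $\Gamma^2\lesssim dD$ and $\gamma\lesssim\sqrt d\,D$. If $\cX$ is a ball, it contains $2^d$ points at pairwise distance at least $D/4$, and both bounds are tight up to constants.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
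Let $\kappa$ be the supremum in the statement. Requests inside $B(x_0,r)$ have offline cost at most $r$. So Theorem \ref{thm:lb}(a), applied to each ball, shows that every algorithm has ratio $\gtrsim\kappa$.

For the upper bound, stay at $x_0$ while it is feasible. After that, place round $t$ in phase $j(t)=\lceil\log_2\rho(x_0,S_t)\rceil$, which is non-decreasing in $t$. In phase $j$, run a fresh copy of \textsc{Chain} in $B(x_0,2^j)$ on the non-empty sets $S_t\cap B(x_0,2^j)$. It starts from the current position, which lies in that ball. By Theorem \ref{thm:ub}, the phase costs at most $65\kappa2^j$. Summing over $j\le j(T)$ gives $M_\cA(T)\le260\kappa\,\rho(x_0,S_T)$.

In a $d$-dimensional normed space, $\kappa\asymp d$ by Lemma \ref{lem:ball}(ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
(i) Put $N_0=1$ and $N_n=2^{2^n}$ for $n\ge1$. Let $n$ be the largest index with $N_n<m$. Then $\log m\le2^{n+1}$. In any admissible sequence, two of the points share a cell of $\cP_n$. So $\Gamma\ge2^{n/2}\sqrt a$ and $\gamma\ge2^{n/2}a$.

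(ii) By a volume comparison, $\cX$ is covered by $(1+2D/u^2)^d$ balls of radius $u$ in the metric $\sqrt\rho$. The $\gamma_2$ functional is at most a constant times Dudley's entropy integral \cite[Chapter 2]{Talagrand}. Hence
\[
\Gamma\lesssim\int_0^{\sqrt D}\sqrt{d\log(1+2D/u^2)}\,du\lesssim\sqrt{dD},
\qquad\gamma\le\sqrt D\,\Gamma\lesssim\sqrt d\,D.
\]
In a ball of radius $D/2$, a maximal $D/4$-separated set is a $D/4$-cover, so by volume it has at least $2^d$ points. Tightness now follows from (i).
\end{proof}

\section{Proof of Theorem \ref{thm:ublip}}
\begin{proof}
We work at depth $N$ and omit movement terms totalling at most $2T\varepsilon_N$. They vanish in the limit, exactly as in Section \ref{sec:pfub}.

\medskip\noindent{\bf Regret.}
Lemma \ref{lem:step} gives $e_t\ge0$, so $E_t$ and $\beta_t$ are non-decreasing. By the power mean inequality and induction from the leaves, $\Phi_\beta(S,F)$ is non-decreasing in $\beta$. Summing the definition of $e_s$ and using \eqref{eq:root},
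\[
\sum_{s\le t}\int f_s\,d\mu_s+E_t\le\Phi_{\beta_t}(S_t,F_t)\le C_\opt(t)+\beta_t\le C_\opt(t)+R+\frac{E_t}2 .
\]
Thus $\Reg_\cA(t)\le R-E_t/2\le R$.

\medskip\noindent{\bf Movement.}
The Lipschitz condition gives $\Reg_\cA(t)\ge-GDt$. Hence $E_t/2\le R+GDT$ and $\beta_t\le2R+GDT$ for $t\le T$. Call a maximal interval of $\{1,\dots,T\}$ on which $\beta_t$ is constant an \emph{epoch}. There are at most $1+\log_2(2+GDT/R)$ epochs.

Consider an epoch with parameter $\beta$ and length $T_\beta$. Its first and last rounds cost at most $D\le\Gamma^2$ each. Call its other rounds \emph{interior}. If $b$ is its last round, then $R+E_{b-1}/2<2\beta$. So the $e_t$ of the interior rounds sum to at most $4\beta$. We bound the movement in these rounds in two ways.

First, by Lemma \ref{lem:step}(c) and Cauchy--Schwarz, it is at most
\begin{equation}\label{eq:ep1}
\gamma\sqrt{128\,T_\beta}.
\end{equation}

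Second, split an interior round into the two steps
\[
(S_{t-1},F_{t-1})\to(S_t,F_{t-1})\to(S_t,F_t).
\]
By Lemma \ref{lem:step}, the second step raises the root value by at least $\int f_t\,d\mu_t$. So the first step raises it by at most $e_t$. Apply part (a) with $f=0$ to the first step, and part (b) to the second. This gives $W(\mu_{t-1},\mu_t)\le64(\Gamma^2e_t+\gamma^2G)/\beta$. The interior movement is therefore at most
\begin{equation}\label{eq:ep2}
256\,\Gamma^2+\frac{64\gamma^2GT_\beta}\beta .
\end{equation}

Use \eqref{eq:ep1} for the epochs with $\beta<\theta R$. There are none if $\theta\le1$. If $\theta>1$ there are at most $1+\log_2\theta$ of them, and by Cauchy--Schwarz they contribute at most $\gamma\sqrt{128\,T(1+\log_2\theta)}$.

Use \eqref{eq:ep2} for the other epochs, in which $\beta\ge R\max\{1,\theta\}$. The second terms of \eqref{eq:ep2} add up to at most $64\gamma\sqrt T\min\{\theta,1\}$.

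Both contributions are $O\big(\gamma\sqrt{T\log(1+\theta^2)}\big)$. What remains is $O(\Gamma^2)$ per epoch, and the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:lblip}}
\begin{proof}
Repeating a random loss over a block of rounds is the usual way to prove lower bounds under a switching budget (see, e.g., \cite{AT}). We use it on a separated tree, with amplitudes that grow geometrically. Throughout, $S_t=\cX$.

\medskip\noindent{\bf Step 1: a random Lipschitz function.}
Apply Lemma \ref{lem:tree} to $\rho$ itself. We get a tree of size $\gtrsim\gamma$, with leaf set $Y$ and paired children. In each pair, independently, give the sign $+1$ to a uniformly random member and $-1$ to the other. For $y\in Y$, let
\[
\varphi(y)=\frac13\sum_{v\text{ above }y}r_v\cdot(\text{sign of the child of $v$ leading to }y).
\]
If $y,y'$ have lowest common ancestor $v$, then $|\varphi(y)-\varphi(y')|\le\frac23\cdot\frac43r_v\le\rho(y,y')$. Extend $\varphi$ to $\cX$ by
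\[
\varphi(x)=\tfrac12\min_{y\in Y}\big(\varphi(y)+\rho(x,y)\big)+\tfrac12\max_{y\in Y}\big(\varphi(y)-\rho(x,y)\big).
\]
The extension is $1$-Lipschitz, and it changes sign when all signs are flipped. So $\E\varphi(x)=0$ for every $x\in\cX$.

Take $n$ independent copies $\varphi_1,\dots,\varphi_n$. Descend from the root, always passing to a child whose $n$ signs have the least sum, and let $y^*$ be the leaf reached. Whether $v$ is visited is independent of the signs of its children. So Lemma \ref{lem:walk}(i) gives
\[
\E\sum_{i=1}^n\varphi_i(y^*)\le-\frac{c_0}3\,\E\sum_{v\text{ above }y^*}r_v\min\{n,\sqrt{n\log m_v}\}.
\]
By Lemma \ref{lem:ball}(i), $r_v\log m_v\le2\Gamma^2$. A node with $\log m_v>n$ thus has $r_v\le2\Gamma^2/n$ and $r_v\sqrt{n\log m_v}\le\Gamma\sqrt{2nr_v}$. Since $\sqrt{r_v}$ at least halves at each step down, such nodes contribute at most $4\Gamma^2$ to $\sum r_v\sqrt{n\log m_v}$ along any path. Hence, for a universal $c_2\in(0,1]$,
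\begin{equation}\label{eq:best}
\E\sum_{i=1}^n\varphi_i(y^*)\le-c_2\gamma\sqrt n+2\Gamma^2 .
\end{equation}

\medskip\noindent{\bf Step 2: the input.}
Let $J,n,h$ be positive integers with $Jnh\le T$. The input has $J$ phases, each made of $n$ blocks of $h$ rounds, followed by zero losses. Throughout a block of phase $j$ the loss is $G_j\varphi$, where $G_j=2^{j-J}G$ and $\varphi$ is drawn afresh for that block. Let $M_j$ be the movement of $\cA$ in phase $j$, averaged over the input and the seed, and let $\overline M=\sum_jM_j$.

The position of $\cA$ just before a block is independent of that block's $\varphi$, so it has expected loss $0$ there. By the Lipschitz property, the expected loss of $\cA$ in phase $i$ is at least $-G_ihM_i$.

Now replace all losses after phase $j$ by zero. This does not change the behaviour of $\cA$ in the first $j$ phases. Compare $\cA$ with the leaf $y^*$ defined by the $n$ functions of phase $j$. That leaf has expected loss $0$ in the earlier phases. The regret guarantee and \eqref{eq:best} give
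\[
R\ge G_jh\,(c_2\gamma\sqrt n-2\Gamma^2)-h\sum_{i\le j}G_iM_i .
\]
Divide by $G_jh$ and sum over $j\le J$. Since $\sum_{j\ge i}G_i/G_j\le2$ and $R/G=\gamma\sqrt T/\theta$,
\begin{equation}\label{eq:master}
2\overline M\ge c_2J\gamma\sqrt n-2J\Gamma^2-\frac{2^J\gamma\sqrt T}{\theta h}.
\end{equation}

\medskip\noindent{\bf Step 3: the parameters.}
If $\theta\le8/c_2$, take $J=1$ and $h=\lceil(8/(c_2\theta))^2\rceil$. Otherwise take $h=1$ and $J=\lfloor\log_2(c_2\theta/4)\rfloor\ge1$. In both cases,
\[
\frac{2^J}{\theta\sqrt h}\le\frac{c_2}4,\qquad\frac Jh\gtrsim\log(1+\theta^2),\qquad J\lesssim\log(2+\theta).
\]
If $T\ge Jh$, take $n=\lfloor T/(Jh)\rfloor\ge T/(2Jh)$. By \eqref{eq:master}, some input then has
\[
2M_\cA(T)\ge\frac{c_2}4\,\gamma\sqrt{TJ/h}-2J\Gamma^2 .
\]
If $T<Jh$, this inequality holds trivially, because $\gamma\sqrt{TJ/h}\le J\gamma\le J\Gamma^2$. The theorem follows.
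\end{proof}

\section{Proof of Theorem \ref{thm:ball}}
\begin{proof}
Put $s=T/d$, $\vartheta=GD\sqrt{dT}/R$ and $Q=\log(1+\vartheta^2)$. We must show that
\[
M^\star\asymp dD\min\{s,\ 1+\sqrt{sQ}\}.
\]

\noindent{\bf Upper bound.}
Every algorithm moves at most $DT=dDs$. So we may assume that $s\ge1$ and $Q\le s$. Since $GDT/R=\vartheta\sqrt s$, Theorem \ref{thm:ublip} and Lemma \ref{lem:ball}(ii) give
\[
M^\star\lesssim dD\big(\sqrt{sQ}+\log(2+\vartheta\sqrt s)\big).
\]
If $\vartheta\le1$, the logarithm is at most $1+\vartheta\sqrt s\lesssim1+\sqrt{sQ}$. If $\vartheta>1$, then $\log2\le Q\le s$, and the logarithm is $\lesssim Q+\sqrt s\lesssim\sqrt{sQ}$. This argument applies to any compact set of diameter at most $D$.

\medskip\noindent{\bf Lower bound.}
Let $k=\min\{T,d\}$. By Lemma \ref{lem:ball}(ii), there are $2^k$ points at pairwise distance at least $D/4$. Index them by $\{0,1\}^k$ and draw a uniformly random string. Use zero losses, and let $S_t$ consist of the points that agree with the string in the first $\min\{t,k\}$ bits. In each of the rounds $2,\dots,k$, the current point is deleted with probability $1/2$. So $M^\star\ge(k-1)D/8$. Requesting one far point gives $M^\star\ge D/2$. Hence
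\begin{equation}\label{eq:pack}
M^\star\gtrsim D\min\{T,d\},
\end{equation}
which settles the case $s\le1$.

Let $s>1$. For a ball, $\theta\asymp\vartheta$, so Theorem \ref{thm:lblip} gives $M^\star\ge c\,dD\sqrt{sQ}-C\,dD(1+Q)$. Adding a suitable multiple of \eqref{eq:pack}, we get
\[
C'M^\star\ge dD\big(1+c\sqrt{sQ}-CQ\big).
\]
Put $\eta=(c/2C)^2$. If $Q\le\eta s$, the right side is at least $dD(1+\frac c2\sqrt{sQ})$, as required. If $Q>\eta s$, increase $R$ until $Q=\eta s$. This cannot increase $M^\star$, and the previous case then gives $M^\star\gtrsim dDs$.
\end{proof}

\end{document}
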